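\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem*{definition}{Definition}
\newtheorem*{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\OO}{\mathcal O}
\newcommand{\ntr}{\underline{\mathrm{tr}}\,}

\title{Sharp cumulant scaling of structured random matrices under polynomial and entry-wise operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Abstract:
Bernard and Hruza proposed axioms for structured random matrices under which the cumulant of $n$ entries forming $r$ disjoint cycles is $\OO(N^{2-r-n})$. We prove that this scaling is stable under polynomials in any number of matrices that satisfy the axioms jointly. Under entry-wise polynomials it is not stable, and we find its exact replacement. After any fixed composition of matrix polynomials and $U(1)$-covariant entry-wise polynomials acting off the diagonal, the bound is $\OO(N^{2-r-n+q})$, where $q$ counts non-overlapping crossings of repeated indices. Cumulants of $r$ normalized traces remain $\OO(N^{2-2r})$. If the entry-wise maps also act on the centered diagonal, a second combinatorial exponent applies, and the trace bound becomes $\OO(N^{1-\lceil 3r/2\rceil})$ for $r\ge2$. Each exponent defines a stable class and is attained, for every pattern of indices, by a matrix built from a single GUE matrix.

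\vskip 0.5 truecm

In \cite{BH1,BH2}, Bernard and Hruza describe structured hermitian $N\times N$ random matrices by four axioms. Axiom (i) is invariance in law under conjugation by diagonal unitaries. Axioms (ii) and (iv) ask that the cumulant of $n$ entries forming $r$ disjoint cycles be $\OO(N^{2-r-n})$, with repeated indices allowed inside each cycle. Axiom (iii) is continuity of the scaled one-cycle cumulants. The note \cite{BH2} asserts that the axioms survive $M\to P(M)$ and, for centered $M$, the map
\begin{equation}\label{eq:entry}
M_{ij}\to Y_{ij}=M_{ij}\,f_{ij}(N|M_{ij}|^2).
\end{equation}
The argument for the first assertion rests on a claim about partitions which the authors leave open. Here we prove that assertion by another route, and we replace the second by an optimal statement covering all compositions of the two operations.

A replacement is needed for two separate reasons. Let $W$ be a GUE matrix, $\E[W_{ij}W_{kl}]=\delta_{il}\delta_{jk}/N$, and take $f_{ij}(t)=t$. For $M=W$, the variable $N|W_{12}|^2$ is exponential, so
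\[
C_4[Y_{12},Y_{21},Y_{12},Y_{21}]=\big(6!-2\,(3!)^2\big)N^{-2},
\]
whereas (ii) requires $\OO(N^{-3})$. Next take $M=W+(\xi/N)I$, with $\xi$ an independent standard Gaussian. This matrix satisfies the axioms. Given $\xi$, the $Y_{ii}$ are independent with mean $\eta=(3\xi+\xi^3/N)/N$, so
\[
C_4[Y_{11},Y_{22},Y_{33},Y_{44}]=C_4[\eta,\eta,\eta,\eta]=648\,N^{-5}+\OO(N^{-6}),
\]
whereas (iv) requires $\OO(N^{-6})$.

The scaling $N^{2-r-n}$ is known for unitarily \cite{CMSS} and orthogonally \cite{SW} invariant matrices with a limit distribution of all orders, and hence for polynomials in them. It is also the ansatz of multi-trace eigenstate thermalization \cite{ADT}. Speicher and Wendel \cite{SW} find the spectrum of an orthogonally invariant matrix after one off-diagonal entry-wise map, and they already observe the first effect above, that repeated edges raise the order of a cumulant. Yun and Dudeja \cite{YD} obtain first-order limits for up to three alternating entry-wise and spectral steps. For Wigner matrices, trace cumulants of all orders are studied in \cite{MM,BM}. Indexing cumulant bounds by graphs appears in \cite{KTV}, and treating matrix and entry-wise products together is the viewpoint of traffic probability \cite{Male}.

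To state the new axioms we need some vocabulary. A \emph{graph} $G$ is a non-empty list of oriented edges $e_k=(i_k,j_k)$ between indices. We write $n$, $v$ and $r$ for its numbers of edges, vertices and connected components. An edge $(i,i)$ is \emph{diagonal}. Given a matrix $X^k$ for each edge, put
\[
C(G)=C_n[X^1_{i_1j_1},\dots,X^n_{i_nj_n}].
\]
The graph is \emph{balanced} if in- and out-degrees agree at every vertex. By Euler's theorem this means that it consists of $r$ disjoint cycles in the sense of \cite{BH2}.

We draw a closed walk as a \emph{polygon} inscribed in a circle, with the edges as sides and the visited indices as labels of the corners. One or two sides are allowed. A \emph{square} is a set of four distinct corners whose labels read $x,y,x,y$ in cyclic order. It is \emph{proper} if $x\ne y$. Squares in the same polygon are \emph{compatible} if their convex hulls have disjoint interiors.

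A \emph{diagram} of a balanced graph $G$ consists of $p$ polygons, $\ell$ links and $q$ pairwise compatible squares. The sides of the polygons are the edges of $G$, each used once, and $2\ell$ auxiliary diagonal edges at arbitrary indices. The \emph{links} pair up the auxiliary edges and must connect all the polygons. A link may join a polygon to itself. The \emph{score} of the diagram is $p-2\ell+q$. Let $\phi_s(G)$ be the largest score when no squares are allowed ($s=0$), only proper squares ($s=1$), or all squares ($s=2$).

\begin{definition}[Structured ensembles of level $s$]
Let $s\in\{0,1,2\}$. A family of $N\times N$ random matrices, not necessarily hermitian, whose entries have all moments, has \emph{level $s$} if:
\begin{enumerate}
\item[(I)] Its joint law is invariant under simultaneous conjugation by any diagonal unitary matrix.
\item[(II)] For each $n$ and each choice of $X^1,\dots,X^n$ in the family, $C(G)=\OO(N^{\phi_s(G)-n})$, uniformly over balanced graphs with $n$ edges.
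\end{enumerate}
It is \emph{regular} if moreover:
\begin{enumerate}
\item[(III)] For each balanced graph and each choice of matrices there is a continuous function $g_G$ on $[0,1]^v$ such that, uniformly over relabelings of the vertices by distinct indices $i_1,\dots,i_v$,
\[
\widehat C(G):=N^{(n+v)/2-1}\,C(G)=g_G(i_1/N,\dots,i_v/N)+o(1).
\]
\end{enumerate}
\end{definition}

By (I), $C(G)=0$ unless $G$ is balanced. Since $\phi_0\le\phi_1\le\phi_2$, each level is contained in the next. Let $q(G)$ be the largest total number of compatible proper squares, over all choices of one Euler tour for each component of $G$. We show below that
\begin{equation}\label{eq:phi01}
\phi_0(G)=2-r,\qquad \phi_1(G)=2-r+q(G).
\end{equation}
Moreover $q(G)=0$ exactly when the coincidences of indices along each cycle form a non-crossing partition, for instance when all indices are distinct. The last exponent satisfies
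\begin{equation}\label{eq:phi2}
\phi_2(G)\le 1+\frac{n-v}{2},\qquad\text{and}\qquad \phi_2(G)\le 1+\frac{n-v-r}{2}
\end{equation}
as soon as $r\ge2$, or $n\ge2$ and $G$ has a diagonal edge. For $r\ge2$ cycles with all indices distinct,
\begin{equation}\label{eq:phi2simple}
\phi_2(G)=1-\lceil r/2\rceil .
\end{equation}

Thus a hermitian matrix has level $0$ precisely when it satisfies (i), (ii) and (iv), read as uniform upper bounds. At level $0$, condition (III) is automatic except for a single cycle with distinct indices. There it says that the local free cumulants $g_n$ of \cite{BH1} exist and are continuous, which is how we read (iii). Level $1$ also contains the Wigner matrices with zero diagonal and phase-invariant entries having all moments. Indeed, $k$ copies of $(i,j),(j,i)$ give a cumulant $\OO(N^{-k})$, and $q(G)=k-1$.

Our purpose is to show that these three classes are stable, and that their exponents are forced. A \emph{profile} is a deterministic array $\sigma_{ij}$, bounded uniformly in $N$. It is regular if its off-diagonal and diagonal entries are, up to a uniform $o(1)$, continuous functions of $(i/N,j/N)$ and of $i/N$ respectively.

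\begin{proposition}[Stability under polynomial operations]\label{P1}
Let $A,B$ belong to a family of level $s\in\{0,1,2\}$. The family keeps level $s$ when one adjoins the identity, $A+B$, $AB$, or $(\sigma_{ij}A_{ij})$ for a profile $\sigma$. A regular family stays regular, provided $\sigma$ is regular.
\end{proposition}

\begin{proposition}[Stability under entry-wise operations]\label{P2}
Let $A^0,\dots,A^{2m}$ belong to a family of level $s$, and put
\begin{equation}\label{eq:Z}
Z_{ij}=N^m A^0_{ij}\prod_{k=1}^m A^{2k-1}_{ji}A^{2k}_{ij}.
\end{equation}
The family keeps level $s$ when one adjoins $Z$, in each of the following cases:
\begin{enumerate}
\item[(a)] $s\in\{1,2\}$, Eq.~\eqref{eq:Z} is used for $i\ne j$, and $Z_{ii}=0$;
\item[(b)] $s=2$, the $A^k$ are centered, and Eq.~\eqref{eq:Z} is used for all $i,j$.
\end{enumerate}
In both cases a regular family stays regular.
\end{proposition}

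The \emph{operations of level $0$} are those of Proposition~\ref{P1}. Level $1$ adds (a), and level $2$ adds (b). Centering is an operation of level $0$, because $\E[A]$ is a bounded diagonal matrix. The map \eqref{eq:entry}, for polynomials $f_{ij}$ with bounded degrees and coefficients, is a composition of operations of level $2$, or of level $1$ if the diagonal is set to zero or left unchanged.

\begin{proposition}[Optimality]\label{P3}
For every $s$ and every balanced graph $G$, there is a hermitian matrix $Y$, obtained from one GUE matrix by a fixed finite sequence of operations of level $s$, such that for all large $N$
\[
C_n[Y_{i_1j_1},\dots,Y_{i_nj_n}]\ge N^{\phi_s(G)-n}.
\]
\end{proposition}

So $\phi_s$ is the smallest exponent defining a class that contains the GUE and is stable under the operations of level $s$. The restriction to polynomials cannot be lifted either.

\begin{proposition}[Failure beyond polynomials]\label{P4}
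(a) For every continuous non-polynomial $F:\mathbb R\to\mathbb R$ there is a regular hermitian $M$ of level $0$, with bounded norm, such that $F(M)$ does not even have level $2$.

(b) For every real entire non-polynomial $f$ there is a regular centered hermitian $M$ of level $0$ such that the matrix with off-diagonal entries $M_{ij}f(N|M_{ij}|^2)$ does not have level $2$, whatever its diagonal.
\end{proposition}

We record two corollaries before the proof. Start from any family of level $0$ and apply a fixed finite sequence of operations of level $s$. First, cumulants of $r$ disjoint cycles with $n$ entries obey
\begin{equation}\label{eq:cycles}
C(G)=\begin{cases}
\OO(N^{2-r-n}) & s=0,\\
\OO(N^{2-r-n+q(G)}) & s=1,\\
\OO(N^{1-\lceil r/2\rceil-n}) & s=2,\ r\ge2,\ \text{distinct indices}.
\end{cases}
\end{equation}
The first line contains the statement left open in \cite{BH2}. The second shows that off-diagonal entry-wise maps, composed with products to any depth, preserve the original bound exactly on the non-crossing index patterns. By the third, acting on the diagonal preserves the original bound at distinct indices for $r=2,3$, and for no $r\ge4$. A single cycle with distinct indices stays $\OO(N^{1-n})$ in all three cases.

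Second, in any family of level $s$ and for $r\ge2$, the normalized traces $\ntr=N^{-1}\mathrm{tr}$ satisfy
\begin{equation}\label{eq:traces}
C_r[\ntr X^1,\dots,\ntr X^r]=\begin{cases}\OO(N^{2-2r}) & s=0,1,\\ \OO(N^{1-\lceil 3r/2\rceil}) & s=2,\end{cases}
\end{equation}
and both orders are attained.

\begin{proof}
We expand one matrix element at a time, in the spirit of the argument for R-cyclic families in \cite{NSS}. This reduces stability to four local inequalities for $\phi_s$, which we prove by rewiring diagrams. Running the expansions backwards gives optimality.

\subparagraph{Moves on polygons.}
An \emph{arc} is a sequence of consecutive sides of a polygon, not all of them, together with its corners, both ends included. A square divides its polygon into four arcs, and any square compatible with it lies on one of them. Squares lying on two arcs without a common side are compatible. Hence, when disjoint arcs are reassembled as arcs of new polygons, the squares on them survive and remain compatible. We use three moves.

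\textbf{(1)} \emph{Contraction.} In a polygon with at least two sides, shrink a diagonal side to a point. At most one square contains both ends of that side, and such a square is not proper. All other squares survive.

\textbf{(2)} \emph{Cut.} A square splits its polygon as $\alpha_1\alpha_2\alpha_3\alpha_4$, with non-empty arcs running alternately from $x$ to $y$ and from $y$ to $x$. Replace the polygon by the two polygons $\alpha_1\alpha_2$ and $\alpha_3\alpha_4$, or by $\alpha_2\alpha_3$ and $\alpha_4\alpha_1$. Any two of the arcs are separated by one of these choices. Only the square we cut along is lost.

\textbf{(3)} \emph{Splice.} Let $e=(a,b)$, $e'=(a,z)$ and $e''=(z,b)$. Replace two polygons $e'\alpha$ and $e''\beta$ by the single polygon $e\beta\alpha$. Here $\alpha$ and $\beta$ may be empty. If $a=b$ and neither is empty, we may use $\beta\alpha$ instead. In both versions all squares survive.

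We also need a way to grow polygons. To \emph{subdivide} $(a,b)$ is to replace it by $(a,z),(z,b)$. To \emph{triple} it is to replace it by $(a,b),(b,a),(a,b)$. Consider a polygon $h\alpha$ with $k\ge2$ sides, $q$ compatible squares and a marked side $h=(y,x)$. Then
\begin{equation}\label{eq:grow}
\alpha \text{ arises from } (x,y) \text{ by } q \text{ triplings and } k-2-2q \text{ subdivisions.}
\end{equation}
To see this, triangulate the part of the polygon outside the squares, and attach the cells one by one along their sides, starting from the cell at $h$. A triangle subdivides an edge and a square triples one. A proper square triples an off-diagonal edge. Since tripling creates no new label, the number $u$ of distinct labels obeys
\begin{equation}\label{eq:count}
2q\le k-u,\qquad\text{and}\qquad 2q\le k-u-1\ \text{ if $h$ is diagonal.}
\end{equation}
The first inequality also holds for $k=1$.

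\subparagraph{Values of the exponents.}
Call a diagram \emph{reduced} if its links form a tree and no polygon is a single auxiliary edge. Its score is then $2-p+q$. Every diagram can be reduced without lowering its score. Indeed, if a link is not needed for connectedness, contract its two edges, which gains $2$ and loses at most two squares. If a polygon is a single auxiliary edge, delete it and contract its partner, which gains $1$ and loses at most one square. No remaining polygon becomes empty, since the diagram stays connected and contains the edges of $G$. Note also that $p\ge r$ in any diagram.

Take a reduced diagram with only proper squares. Discard the polygons whose sides are all auxiliary, since they carry no proper square, and contract the other auxiliary edges. Whenever two polygons share a label, concatenate them at that label. The corners of each, identified with the starting points of its sides, remain consecutive, so no square is lost. We end with one Euler tour per component, and therefore $2-p+q\le 2-r+q(G)$. Conversely, inserting $r-1$ links between Euler tours destroys no square. The same argument applies without squares, and \eqref{eq:phi01} follows.

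A crossing in a given tour is a proper square. Suppose instead that a tour has no crossing, and let $x\ne y$ be two of its labels. All corners $y$ lie between two consecutive visits to $x$, and the labels met strictly between these visits occur nowhere else. So deleting two edges separates $x$ from $y$. No other tour can then contain a square $x,y,x,y$, which would give four edge-disjoint walks between $x$ and $y$. This proves the criterion for $q(G)=0$.

For \eqref{eq:phi2}, take any reduced diagram. If $p=1$, then $r=1$ and \eqref{eq:count} gives both claims. If $p\ge2$, each polygon has at least two sides, one of them diagonal, and there are $n+2(p-1)$ sides in all. Summing the second inequality of \eqref{eq:count} gives $2q\le n-v+p-2$. Thus
\[
2-p+q\le 1+\tfrac12(n-v-p)\le 1+\tfrac12(n-v-r).
\]
In particular the maxima defining $\phi_s$ exist. For $n=v$, integrality gives the upper bound in \eqref{eq:phi2simple}. To attain it, link one cycle to the $r-1$ others by auxiliary edges inserted at a single corner. This creates $r$ corners with equal labels, which carry $\lfloor r/2\rfloor-1$ compatible squares.

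\subparagraph{Local inequalities.}
We write $G_1+G_2$ for the concatenation of two lists of edges, and $\phi=\phi_s$.

\begin{lemma}
Let $e=(a,b)$ be an edge of a balanced graph $G$. Let $G^z$ be obtained by subdividing $e$ into $e'=(a,z)$ and $e''=(z,b)$, and $G^+$ by tripling $e$.
\begin{enumerate}
\item[(A)] $\phi(G^z)\le\phi(G)+1$, and $\phi(G^z)\le\phi(G)$ if $z$ is not a vertex of $G$.
\item[(B)] If $G^z=G_1+G_2$ with $G_1\ni e'$ and $G_2\ni e''$ balanced, then $\phi(G_1)+\phi(G_2)\le\phi(G)+1$.
\item[(C)] $\phi(G^+)\le\phi(G)+1$.
\item[(D)] Let $G_1,G_2$ be balanced graphs, each having at least two edges and containing $(i,j)$ or $(j,i)$. If $s=2$, or if $s=1$ and $i\ne j$, then $\phi(G_1)+\phi(G_2)\le\phi(G_1+G_2)$.
\end{enumerate}
\end{lemma}

For (A), take an optimal diagram of $G^z$. We turn it into a diagram of $G$ whose score is lower by one. There are three cases.
\begin{itemize}
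\item The sides $e'$ and $e''$ lie in different polygons. Splice these. Then $p$ drops by one.
\item They lie in the same polygon, on different arcs of one of its squares. Cut along this square so as to separate them, and then splice. The numbers $p$ and $\ell$ are unchanged, and $q$ drops by one.
\item They lie in a polygon $e'\alpha\, e''\beta$, and no square separates them. Then $\alpha$ runs from $z$ to $z$, $\beta$ runs from $b$ to $a$, and each square lies on $\alpha$ or on $\beta$. Replace the polygon by $\alpha\lambda$ and $e\beta\lambda'$, where the auxiliary edges $\lambda=(z,z)$ and $\lambda'=(a,a)$ form a new link. Both $p$ and $\ell$ increase by one, and $q$ is unchanged.
\end{itemize}
In each case the links still connect all the polygons.

Suppose now that $z$ is not a vertex of $G$. Then $e'$ is followed by some auxiliary edges $(z,z)$, possibly none, and then by $e''$. The corners $z$ of this polygon are consecutive, so a square using one of them has all its labels equal to $z$. Relabel these corners by $a$. This turns $e''$ into $e$, and $e'$ into a diagonal side whose two ends belong to no common square. Contracting it leaves the score unchanged.

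For (B), splice optimal diagrams of $G_1$ and $G_2$. The result is a diagram of $G$ with score $\phi(G_1)+\phi(G_2)-1$.

For (C), we must delete two opposite edges $e'=(a,z)$ and $e''=(z,a)$ from an optimal diagram of $G^+$. The same three cases apply, with $e$ omitted. In the first two we use the second version of the splice. This is allowed because both polygons have another side: an auxiliary one in the first case, and one from a second arc of the cut in the second. In the third case we use $\alpha\lambda$ and $\beta\lambda'$.

For (D), take optimal diagrams of $G_1$ and $G_2$. Let $h_1\alpha_1$ and $h_2\alpha_2$ be the polygons containing the specified edges $h_1,h_2$. The arc $\alpha_k$ is non-empty, since its polygon either contains all of $G_k$ or has an auxiliary side. Among $h_1,\alpha_1,h_2,\alpha_2$, two walks run from $i$ to $j$ and two from $j$ to $i$. Concatenate them alternately into one polygon. All old squares survive, and the four junctions form a new compatible square, proper if $i\ne j$. One polygon is lost and one square is gained. The Lemma is proved.

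\subparagraph{Cumulant formula.}
We need the Leonov--Shiryaev formula \cite{LS} only when a single argument is a product:
\begin{equation}\label{eq:LS}
C_n[x_0x_1\cdots x_k,\,y_2,\dots,y_n]=\sum_{\pi}\prod_{b\in\pi}C_{|b|}[b].
\end{equation}
The sum is over the partitions of the list $x_0,\dots,x_k,y_2,\dots,y_n$ in which every block contains at least one $x$.

\subparagraph{Proof of Proposition \ref{P1}.}
Sums and profiles are handled by multilinearity. The identity only contributes to first cumulants, for which (II) asks for boundedness.

For $AB$ we prove (II) for all $n$ at once, by induction on the number of edges carrying $AB$. If there is none, (II) is the hypothesis. Otherwise let $e=(a,b)$ be such an edge, and write $(AB)_{ab}=\sum_zA_{az}B_{zb}$. By \eqref{eq:LS},
\begin{equation}\label{eq:prod}
C(G)=\sum_{z=1}^N\Big(C(G^z)+\sum_{\substack{G^z=G_1+G_2\\ e'\in G_1,\ e''\in G_2}}C(G_1)\,C(G_2)\Big),
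\end{equation}
where $e'$ carries $A$ and $e''$ carries $B$. Every cumulant on the right has fewer edges carrying $AB$, and only balanced $G_1,G_2$ contribute.

Let $V$ be the vertex set of $G$. For $z\notin V$, no $G_1$ is balanced, and $C(G^z)=\OO(N^{\phi(G)-n-1})$ by (A). There are at most $N$ such indices. For each of the at most $n$ indices $z\in V$, every term is $\OO(N^{\phi(G)+1-(n+1)})$ by (A) and (B). Hence $C(G)=\OO(N^{\phi(G)-n})$. All the operations commute with conjugation by diagonal unitaries, so (I) is preserved too.

For (III), let $u\ge1$ be the number of vertices shared by $G_1$ and $G_2$. Then \eqref{eq:prod} reads
\[
\widehat C(G)=\frac1N\sum_{z\notin V}\widehat C(G^z)+\sum_{z\in V}\Big(N^{-1/2}\,\widehat C(G^z)+\sum N^{(1-u)/2}\,\widehat C(G_1)\,\widehat C(G_2)\Big).
\]
By the same induction, the first term is a Riemann sum of a continuous function, up to a uniform $o(1)$. The others converge uniformly to continuous functions, which vanish except for the products with $u=1$.

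\subparagraph{Proof of Proposition \ref{P2}.}
The entry $Z_{ij}$ transforms with the same phase as $A^0_{ij}$, which gives (I). For (II), use induction on the number of edges carrying $Z$. Let $e=(i,j)$ be one of them. In case (a) we may assume $i\ne j$. Let $G'$ be $G$ with $e$ tripled $m$ times, the resulting $2m+1$ edges carrying the $A^k$. Formula \eqref{eq:LS} gives
\begin{equation}\label{eq:had}
C(G)=N^m\sum_{G'=G_1+\dots+G_t}C(G_1)\cdots C(G_t),
\end{equation}
where the sum is over partitions in which each part contains one of these $2m+1$ edges. In a non-zero term every part is balanced and has at least two edges. For $i\ne j$ the latter follows from balance, and for $i=j$ from centering. Applying (D) $t-1$ times and (C) $m$ times yields
\[
\phi(G_1)+\dots+\phi(G_t)\le\phi(G')\le\phi(G)+m .
\]
Each term of \eqref{eq:had} is therefore $\OO(N^{m+\phi(G)+m-(n+2m)})$, which proves (II).

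For (III), suppose first that $G$ has a diagonal edge. If $n\ge2$, then $\widehat C(G)=\OO(N^{-1/2})$ by (II) and \eqref{eq:phi2}. If $n=1$, we need $\E[Z_{ii}]$, which is zero in case (a). In case (b) it is $\OO(N^{-1/2})$ by \eqref{eq:had}, because $k\ge2$ copies of $(i,i)$ give a cumulant $\OO(N^{-k/2})$ by \eqref{eq:phi2}.

If $G$ has no diagonal edge, rewrite \eqref{eq:had} in terms of $\widehat C$. The product $\prod_k\widehat C(G_k)$ comes with $N$ to the power
\[
t-1-\tfrac12\Big(\sum_k v(G_k)-v\Big).
\]
This is at most $0$, since all parts contain the two vertices $i$ and $j$. The induction again gives a continuous uniform limit.

\subparagraph{Proof of Proposition \ref{P3}.}
Let $\mathcal P$ consist of the matrices obtained from $W$ and $I$ by products, centering, and the entry-wise operations allowed at level $s$. It is closed under adjoints. All joint cumulants of entries of its members are non-negative. This is clear for $W$ and $I$, it is preserved by centering, and it propagates through \eqref{eq:prod} and \eqref{eq:had}. So any single term of these expansions is a lower bound.

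Say that a balanced graph $H$ with $k$ edges \emph{reaches} $t$ if $C(H)\ge N^{t-k}$ for some choice of matrices in $\mathcal P$ and all large $N$. A single diagonal edge reaches $1$, using $I$. Let $e=(a,b)$ be an edge of $H$. The following three rules hold, where $X$ denotes the matrix on $e$.
\begin{itemize}
\item If $H$ reaches $t$, so does $H^z$. Put $W$ on $(a,z)$ and $WX$ on $(z,b)$. The expansion \eqref{eq:prod} of $(WX)_{zb}$ contains $C_2[W_{za},W_{az}]\,C(H)=N^{-1}C(H)$.
\item If $H^z$ reaches $t$, then $H$ reaches $t-1$. Put on $e$ the product of the matrices on $e'$ and $e''$. Then $C(H)\ge C(H^z)$.
\item If $H$ reaches $t$ and $k\ge2$, then $H^+$ reaches $t+1$, provided $s=2$, or $s=1$ and $a\ne b$. Put on $e$ the matrix with entries $N(X-\E X)_{ij}W_{ji}W_{ij}$ (with zero diagonal if $s=1$), and put $W$ on the two new edges. The expansion \eqref{eq:had} contains $N\,C(H)\,C_2[W_{ab},W_{ba}]^2=N^{-1}C(H)$.
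\end{itemize}
By the first two rules, a diagonal edge $(x,x)$ can be replaced by any other diagonal edge $(y,y)$ at a cost of $1$, since both subdivide into the pair $(x,y),(y,x)$.

Now take an optimal reduced diagram of $G$, and choose a polygon as the root of its tree. If the root has one side, then $G$ is a single diagonal edge and reaches $1=\phi_s(G)$. Otherwise, subdivide a diagonal edge into a two-sided polygon and grow this into the root by \eqref{eq:grow}. Auxiliary sides are treated as ordinary edges for the moment.

Then proceed along the tree. Suppose the current graph contains an auxiliary edge $\lambda$ whose partner $\lambda'=(y,y)$ lies in a polygon $\lambda'\alpha$ not yet built. Replace $\lambda$ by $(y,y)$, and grow this edge into $\alpha$ by \eqref{eq:grow}. When all polygons are built, the current graph is $G$. We started from $1$, each square added $1$, and each link cost $1$. So $G$ reaches $1+q-(p-1)=\phi_s(G)$.

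If $X^1,\dots,X^n$ are the matrices so obtained, take $Y=\sum_k(X^k+X^{k\dagger})$. Multilinearity and positivity give the claim.

\subparagraph{Proof of the corollaries.}
Eq.~\eqref{eq:cycles} follows by iterating Propositions~\ref{P1} and~\ref{P2} and using \eqref{eq:phi01} and \eqref{eq:phi2simple}. The left side of \eqref{eq:traces} is $N^{-r}\sum C(G)$, summed over graphs made of $r$ diagonal edges. There are $\OO(N^v)$ such graphs with $v$ vertices. They have $v$ components and no proper square. So $\phi_1=2-v$, and $\phi_2\le1+\lfloor r/2\rfloor-v$ by \eqref{eq:phi2}. Summing gives \eqref{eq:traces}.

For sharpness, apply Proposition~\ref{P3} to $r$ diagonal edges at distinct indices. The law of the resulting $Y$ is invariant under permutations of the indices, and all cumulants of its entries are non-negative. The terms with $v=r$ therefore already give the stated orders.

\subparagraph{Proof of Proposition \ref{P4}.}
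Both examples mix two ensembles that polynomials of degree at most $d$ cannot tell apart, where $d=d_N\to\infty$ slowly. Let $\varepsilon$ be a fair random sign.

(a) Choose a compact interval on which $F$ is not a polynomial. A continuous function whose finite differences of order $d+1$ all vanish is a polynomial. So for each $d$ there are points $x+kh$ in the interval with
\[
\delta_d=\sum_{k=0}^{d+1}(-1)^k\binom{d+1}{k}F(x+kh)\ne0 .
\]
List $x+kh$ with multiplicity $\binom{d+1}{k}$, separately for even and for odd $k$. The two lists have $2^d$ elements and the same power sums up to degree $d$. Let the diagonal matrices $D^\pm$ contain $\lfloor\sqrt N\rfloor$ copies of the respective list, padded with zeros. Let $d$ grow so slowly that $2^d=o(\sqrt N)$ and $\sqrt N|\delta_d|\to\infty$. Put $M=UD^\varepsilon U^\dagger$, with $U$ an independent Haar unitary.

Moments of order at most $d$ of the entries of $UD^\pm U^\dagger$ are symmetric polynomials of degree at most $d$ in the eigenvalues, so they do not depend on the sign. Each cumulant of $M$ thus eventually equals that of $UD^+U^\dagger$. By \cite[Section 4]{CMSS}, a unitarily invariant matrix $X$ for which all $N^{r-2}C_r[\mathrm{tr}X^{k_1},\dots,\mathrm{tr}X^{k_r}]$ converge satisfies the bound $\OO(N^{2-r-n})$, and its scaled one-cycle cumulants at distinct indices converge. This applies to $UD^+U^\dagger$, whose normalized traces of powers are deterministic and tend to $0$. So $M$ is regular of level $0$. But $\mathrm{Var}\,\mathrm{tr}F(M)=\lfloor\sqrt N\rfloor^2\delta_d^2/4\to\infty$, which violates \eqref{eq:traces} for $r=2$.

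(b) The entire function $w(t)=tf(t)^2$ is not a polynomial. Let $\eta_d$ be a non-zero multiple of its component orthogonal in $L^2[0,1]$ to the polynomials of degree at most $d$. Scale it so that $|\eta_d|\le e^{-1}$, and extend it by zero. Then $e^{-t}\pm\eta_d(t)$ are probability densities on $[0,\infty)$ with the same first $d$ moments as $e^{-t}$, and $\int w\eta_d\ne0$.

Given $\varepsilon$, take independent entries above the diagonal with independent uniform phases, such that $N|M_{ij}|^2$ has density $e^{-t}+\varepsilon\eta_d(t)$. Add an independent GUE diagonal. All cumulants of order at most $d$ are those of the GUE, so $M$ is regular of level $0$. Let $Y$ be the transformed matrix. If $\int_0^\infty we^{-t}dt=\infty$, then $Y_{12}$ has no second moment. Otherwise
\[
C_4[Y_{12},Y_{21},Y_{34},Y_{43}]=\mathrm{Cov}\big(|Y_{12}|^2,|Y_{34}|^2\big)=N^{-2}\Big(\int w\eta_d\Big)^2 .
\]
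If $d$ grows slowly enough, this is not $\OO(N^{-4})$, the bound required by \eqref{eq:phi2simple}.
\end{proof}

We close with two remarks on the scope of these results.
\begin{itemize}
\item \emph{Real matrices.} Propositions~\ref{P1}--\ref{P3} and their corollaries also hold for real matrices invariant under conjugation by diagonal sign matrices. Graphs are then unoriented, balanced means that all degrees are even, and the GOE replaces the GUE. The proofs are the same, reversing polygons and transposing matrices where needed, except for one more configuration in the third case of (A) and (C). The polygon may read $e'\alpha\,\bar e''\beta$, with $e''$ off-diagonal and the bar denoting reversal. One replaces it by $e\bar\alpha\beta$ in (A) and by $\bar\alpha\beta$ in (C), at no cost. By \cite[Proposition 1]{SW}, this covers orthogonally invariant ensembles with a limit distribution of all orders.
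\item \emph{Axiom (iii).} Continuity has to refer to limits taken at distinct indices, as in (III). Asking for the same value at equal indices would not be stable under squaring: $N^2C_3[(W^2)_{11},(W^2)_{11},(W^2)_{11}]\to2$, while $g_3=1$ for $W^2$. None of the scaling bounds above uses (III).
\end{itemize}

\end{document}
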